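# Scaling Laws for Molecular Communication Between Cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we find how the capacity of molecular communication scales when the transmitter and receiver are smooth bodies ("cells") in $\mathbb R^n$, $n\ge2$. The transmitter releases up to $m$ identical, independent Brownian molecules from points of its choice within its body, and does not obstruct them. The receiver absorbs them and records exactly where they land. The session lasts $t$ time units, and $m/t\to\infty$. In continuous time, the capacity is $\Theta(t\log^{n+2}(m/t))$ whatever the shapes, and it is asymptotic to a sum over the singular values of a heat operator. Its constant is at most an explicit multiple of the variational $(n+2)$-capacity of the two cells. This bound is asymptotically attained as the cells approach a nondegenerate point of contact. In discrete time, for two balls at inversive distance $\delta$, the capacity is asymptotic to $t\log^n(m/t)/(2^{n-1}n!\,\delta^{n-1})$ nats.

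## I. Introduction

A molecular link carries a message by releasing molecules into a fluid and letting them diffuse to a receiver. The molecules are identical and overtake one another, so the Shannon capacity is hard to compute. It is therefore natural to ask how capacity scales with the number of molecules $m$ and the time $t$. Eckford and Chae [1] studied this question in discrete time and found that capacity is $\Theta(\log m)$ for fixed $t$. Their transmitter is a point, and their receiver only counts arrivals. As they observe, a point is a poor model of a signalling cell.

A cell can choose where to release a molecule and can sense where one arrives. There is then a continuum of release and arrival sites, so the counting arguments of [1] give no upper bound. Meanwhile, diffusion blurs the sites together, and no arrival can be traced to its source.

Earlier work treats parts of this picture. For a point source, [2] bounded the capacity of timing channels with identical tokens. The authors in [3] obtained polylogarithmic growth in the number of particles by controlling their lifetime. Molecular MIMO [4] and area rate efficiency [5] concern particular signalling schemes on prescribed arrays. First-arrival-position channels [6], [7] encode information in position, but send one particle per channel use. To our knowledge, the scaling in $m$ between extended bodies has not been determined.

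We prove three results for smooth cells in $\mathbb R^n$, $n\ge2$, with a transparent transmitter and an absorbing receiver that records positions exactly. Each holds as $m/t\to\infty$, uniformly in $t\ge1$.

- **Cells of any shape, continuous time (Theorem 1).** Capacity is $\Theta(t\log^{n+2}(m/t))$. We give an asymptotically exact spectral formula, and bound its constant by a variational capacity of the pair of cells.
- **Cells near a nondegenerate point of contact, continuous time (Theorem 2).** The variational bound becomes exact when the gap is subsequently sent to zero.
- **Two balls, discrete time (Theorem 3).** Capacity is of order $t\log^n(m/t)$, and we find the exact constant at every separation.

In three dimensions, the $\log m$ of [1] thus becomes $\log^3m$ for spherical cells in discrete time, and $\log^5m$ for all cells in continuous time. At a fixed gap in continuous time, we do not evaluate the constant in closed form or prove that it has a limit.

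Several ideas come from elsewhere. Counting communication modes by singular values is familiar for waves [8]. Bounding a permutation channel by covering its mean outputs follows [9], [10]; Lemma 2 is a Poisson version of that argument. Lemma 5 combines the sampling approach to entropy of [11] with iteration over nested domains, which [12] uses to bound singular values. For holomorphic functions, the link between entropy and condenser capacity is classical; see [13].

Section II gives the model, and Section III proves two general bounds on mutual information. Section IV treats continuous time, and Section V treats discrete time.

## II. Model and notation

Logarithms are natural, and $x_+=\max(x,0)$. The letters $K,c$ denote positive constants that may change from line to line. They may depend on the cells and on parameters that have been fixed, but never on $m$ or $t$.

### A. Molecular communication model

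We assume the following.

1. The transmitter $A$ and receiver $B$ are disjoint closures of bounded domains in $\mathbb R^n$, $n\ge2$, with $C^\infty$ boundaries. The medium $\mathcal M=\mathbb R^n\setminus B$ is connected.
2. Molecules are indistinguishable and follow independent Brownian motions with generator $D\Delta$.
3. A molecule may be released at any point of $A$, and afterwards moves freely through $A$.
4. A molecule is absorbed when it first hits $B$.

Let $t\ge1$ be an integer. In *continuous time*, the input $X$ is a multiset of at most $m$ releases in $A\times[0,t]$. The output $Y$ is the set of absorptions in $\partial B\times[0,t]$. We write $C(m,t)=\sup I(X;Y)$, where the supremum is over input distributions.

In *discrete time*, releases occur only at times $0,\dots,t-1$, and arrival times are rounded up to integers. The corresponding supremum is $C_{\rm d}(m,t)$.

All proofs take $D=1$, which amounts to dividing lengths by $\sqrt D$.

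Let $P_s(x,x')$ be the Dirichlet heat kernel of $\mathcal M$. Its normal derivative $k(x,y,s)$ is the density of absorption at $y\in\partial B$, a time $s$ after release at $x$. Put $k=0$ for $s\le0$. We use standard facts about the heat equation [14]: the maximum principle, interior and boundary derivative estimates, and the Hopf and Harnack inequalities. In particular, $k$ is smooth, is positive for $s>0$, and solves the heat equation in $(x,s)\in\mathcal M\times\mathbb R$.

For $s\ge0$, define
$$\rho(y,s)=\sup\{k(x,y,s+r):x\in A,\ |r|\le1\}.$$
For a fixed $x_0\in A$, Harnack's inequality gives $\rho(y,s)\le K\int_{s+2}^{s+3}k(x_0,y,r)\,dr$. The Poisson kernel $\int_0^\infty k(x_0,y,r)\,dr$ is bounded in $y$. Hence
$$\sum_{j\ge0}\rho(y,s+j)\le K,\qquad\text{and so}\qquad\int\rho<\infty.\tag{1}$$

### B. Scaling notation

Put
$$\lambda=m/t,\qquad L=\tfrac12\log\lambda,\qquad p=n+2.$$
In statements about capacity, $O,o,\Omega,\Theta$ and $\sim$ refer to $\lambda\to\infty$, uniformly in $t$. This includes fixed $t$ with $m\to\infty$.

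We say that a set is *described to accuracy $\epsilon$ with $H$ nats* if it can be partitioned into at most $e^H$ classes of diameter at most $\epsilon$.

We will also use an averaging bound. Suppose $G$ is absolutely continuous with $0\le G'(w)\le K(1+w)^l$, and $M_i\ge0$ satisfy $\sum_{i=1}^tM_i\le Km$. Then
$$\sum_{i=1}^tG\big(\tfrac12\log(1+M_i)\big)\le tG(L)+O(tL^l).\tag{2}$$
To see this, put $x_i=(\frac12\log(1+M_i)-L)_+$. Then $G(L+x_i)-G(L)\le KL^le^{2x_i}$, while $\sum_ie^{2x_i}=O(t)$.

### C. Modes

For $0<\tau\le1$, define $T_\tau:L^2(A\times[0,\tau])\to L^2(\partial B\times[0,\tau])$ by
$$T_\tau f(y,s)=\int_0^\tau\!\!\int_Ak(x,y,s-r)f(x,r)\,dx\,dr.$$
Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $T=T_1$, and set
$$N(v)=\#\{j:\sigma_j\ge e^{-v}\},\qquad\mathcal E(v)=\sum_j(v+\log\sigma_j)_+.\tag{3}$$
Thus $\mathcal E'=N$ almost everywhere. Define $\mathcal E_\tau$ from $T_\tau$ in the same way.

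In discrete time, put $k_j(x,y)=\int_{j-1}^jk(x,y,s)\,ds$. Define $N_{\rm d}$ and $\mathcal E_{\rm d}$ from the operator $T_{\rm d}:L^2(A)\to L^2(\partial B)$ with kernel $k_1$.

## III. Two bounds on mutual information

The first bound turns modes into a signalling scheme. The second deals with the indistinguishability of the molecules.

**Lemma 1.** If $N(L)$ is bounded by a power of $L$, then
$$C(m,t)\ge t\,\mathcal E(L)-O\big(tN(L)\log L\big).$$
The same statement holds for $C_{\rm d}$, $N_{\rm d}$ and $\mathcal E_{\rm d}$.

*Proof:* See Appendix A. ∎

**Lemma 2.** In either model, let $\nu_X$ be the mean density of arrivals for input $X$. Suppose the inputs are partitioned into at most $e^H$ classes. Suppose each class has a positive integrable function $\nu'$ such that $\int(\nu_X-\nu')^2/\nu'\le\Gamma$ for every $X$ in the class. Then
$$I(X;Y)\le H+\Gamma+O(tL).$$

*Proof:* Write $\Pi_\nu$ for the law of a Poisson process of intensity $\nu$, and $\mathrm{KL}$ for relative entropy.

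Consider $M\ge1$ molecules released in one unit interval. Adjoin an outcome meaning "never absorbed". Their outcomes then have probability densities $f_1,\dots,f_M$. By (1), these are dominated by a function $\rho^+$ with $\int\rho^+\le K$. Let $\bar f$ be their average.

List the molecules in uniformly random order, and suppose $r$ remain unlisted. Given the identities and outcomes of those listed, the next outcome has density $\bar f_S$, the average over the remaining set $S$. This set is a uniformly random $r$-subset. By convexity and $\mathrm{KL}\le\chi^2$, the corresponding chain-rule term in the divergence from $\bar f^{\otimes M}$ is at most
$$\int\frac{\operatorname{Var}(\bar f_S)}{\bar f}\le\frac1r\int\frac{M^{-1}\sum_jf_j^2}{\bar f}\le\frac1r\int\rho^+.$$
These terms sum to $O(\log(2+M))$.

Under $\Pi_{M\bar f}$ there are exactly $M$ points with probability at least $1/(e\sqrt M)$, and these points are then an i.i.d. sample from $\bar f$. So the unordered outcomes have divergence $O(\log(2+M))$ from $\Pi_{M\bar f}$.

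Given $X$, molecules from different intervals are independent. Data processing and concavity of the logarithm therefore give, in both models,
$$\mathrm{KL}(P_{Y|X}\|\Pi_{\nu_X})=O(tL).$$
The log-likelihood ratio of two Poisson laws is a constant plus a sum over the points. Replacing $\Pi_{\nu_X}$ by $\Pi_{\nu'}$ thus adds exactly
$$\int\Big(\nu_X\log\frac{\nu_X}{\nu'}-\nu_X+\nu'\Big)\le\Gamma.$$
Finally, $I(X;Y)\le\sup_X\mathrm{KL}(P_{Y|X}\|Q)$ for any law $Q$. Take $Q$ to be the uniform mixture of the laws $\Pi_{\nu'}$, which adds at most $H$. ∎

## IV. Scaling in continuous time

### A. Overview of the results

We first show that there are $\Theta(v^{n+1})$ modes with gain at least $e^{-v}$. We then show that capacity is asymptotic to $t\,\mathcal E(L)$. The constants involve
$$\operatorname{Cap}(A,B)=\inf_\phi\int_{\mathbb R^n}|\nabla\phi|^{n+2}\,dx,\qquad\kappa=\frac{2V_n}{(n+2)(2\pi)^n}.\tag{4}$$
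Here $V_n$ is the volume of the unit ball in $\mathbb R^n$. The infimum is over compactly supported Lipschitz functions with $\phi=0$ on $A$ and $\phi=1$ on $B$.

The constant $\kappa$ comes from flat boundaries. For $(\xi,\omega)\in\mathbb R^{n-1}\times\mathbb R$, put $\beta=\sqrt{|\xi|^2+\mathrm i\omega}$, with $\operatorname{Re}\beta\ge0$. A signal with spatial frequency $\xi$ and temporal frequency $\omega$ is multiplied by $e^{-\ell\beta}$ over a distance $\ell$. For $v>0$,
$$\operatorname{Re}\beta\le v\iff|\xi|^2+\frac{\omega^2}{4v^2}\le v^2.\tag{5}$$
This ellipsoid has volume $2V_nv^{n+1}$, so $\kappa=(2\pi)^{-n}\int(1-\operatorname{Re}\beta)_+\,d\xi\,d\omega$.

### B. Scaling the number of modes

We begin by showing that molecules released a fixed time ago occupy comparatively few modes.

**Lemma 3.** Fix $0<\eta<1$. For each $v\ge1$, there is a subspace $F\subset L^1(\mathcal M)$ of dimension $O(v^n)$ such that $P_s(x,\cdot)$ is within $L^1$ distance $e^{-v}$ of $F$ for all $x\in A$ and $s\in[\eta,1]$.

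*Proof:* Intersect $\mathcal M$ with a cube of side $K\sqrt v$ around $A$, and let $P'_s$ be the Dirichlet heat kernel of the intersection. For large $K$, a molecule leaves the cube by time 1 with probability at most $e^{-v}/2$. This probability bounds $\|P_s(x,\cdot)-P'_s(x,\cdot)\|_1$.

Let $F$ be spanned by the Dirichlet eigenfunctions of the intersection with eigenvalue at most $K'v$. Comparison with the cube shows that there are $O(v^n)$ of them. The component of $P'_s(x,\cdot)$ orthogonal to $F$ has $L^2$ norm at most
$$e^{-K'vs/2}\|P'_{s/2}(x,\cdot)\|_2\le Ke^{-K'v\eta/2}.$$
By Cauchy–Schwarz, its $L^1$ norm is at most $e^{-v}/2$ when $K'$ is large. ∎

**Lemma 4.** As $v\to\infty$, $N(v)=\Omega(v^{n+1})$, and hence $\mathcal E(v)=\Omega(v^p)$.

*Proof:* See Appendix B. ∎

**Lemma 5.** $\displaystyle\limsup_{v\to\infty}\mathcal E(v)/v^p\le\kappa\operatorname{Cap}(A,B)$.

*Proof:* Functions are complex-valued in this proof. Fix a small $\epsilon>0$.

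*Step 1: a half-space.* Let $\mathcal U$ be the set of solutions of the heat equation on $\{x_n>0\}\times(-\infty,0]$ with $|u|\le1$. Let
$$Q=[0,R]^{n-1}\times\{\ell\}\times[-R,0],$$
where the last coordinate is time. We claim that, for suitable $\ell$ and $R$, the restrictions of $\mathcal U$ to $Q$ can be described to uniform accuracy $e^{-\ell}/2$ with $2(\kappa+\epsilon)\ell R^n$ nats.

By the Poisson representation of bounded solutions, the trace of $u$ at $x_n=\ell$ agrees for $s\le0$ with $w=\pi_\ell*f$. Here $|f|\le1$, and $\pi_\ell$ is the probability density on $\mathbb R^{n-1}\times\mathbb R$ with Fourier transform $e^{-\ell\beta}$.

Cover the ellipsoid $\{\operatorname{Re}\beta\le1\}$ by finitely many small, slightly overlapping open cubes $C_j$ that meet it. Put $b_j=\inf_{C_j}\operatorname{Re}\beta$. We can arrange that
$$(2\pi)^{-n}\sum_j|C_j|(1-b_j)\le\kappa+\epsilon/2.$$
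Choose $\psi_j\in C_c^\infty(C_j)$ with sum 1 near the ellipsoid. Write $w=\sum_jw_j+w_*$, where $\hat w_j=\psi_j\hat w$. Then, with constants independent of $\ell\ge1$,
$$|w_j|\le K\ell^ne^{-\ell b_j},\qquad|w_*|\le K\ell^ne^{-(1+c)\ell}.$$
If $b_j=0$, the first bound follows from $|w|\le1$. In every other case, the multiplier applied to $f$ is smooth, and its $H^n$ norm bounds the $L^1$ norm of its inverse transform.

The sampling theorem gives $w_j(z)=\sum_gw_j(g)\varphi_j(z-g)$. Here $g$ runs over a lattice of density $|C_j|/(2\pi)^n$, and $\varphi_j$ is a Schwartz function independent of $\ell$.

For large $\ell$, it therefore suffices to round, to precision $ce^{-\ell}$, the samples within some distance $R_0(\ell)$ of $Q$. Each complex sample takes $2\ell(1-b_j)+O(\log\ell)$ nats. Choosing $\ell$ large, and then $R$ large, proves the claim.

*Step 2: a local version.* Put
$$G_\eta=\{|x|<1/\eta,\ x_n>\eta\}\times(-1/\eta,0],$$
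and let $Q_\eta$ be $Q$ thickened by $\eta$ in the $x_n$ direction.

For small $\eta$, each solution bounded by 1 on $G_\eta$ is within $e^{-\ell}/8$ on $Q$ of a member of $\mathcal U$. Otherwise, interior estimates would give a sequence of counterexamples converging locally uniformly to a member of $\mathcal U$. By the same estimates, the solution changes by at most $e^{-\ell}/8$ between a point of $Q_\eta$ and its projection on $Q$.

Fix such an $\eta$. Solutions bounded by 1 on $G_\eta$ can then be described on $Q_\eta$ to accuracy $e^{-\ell}$ with $2(\kappa+\epsilon)\ell R^n$ nats.

*Step 3: crossing level surfaces.* By truncation and mollification, we may restrict (4) to smooth $\phi$ with values in $[0,1]$ that are constant near $A$ and near $B$. Fix such a $\phi$, and put $U_\alpha=\{\phi>\alpha\}\setminus B$ and $\Sigma_\alpha=\{\phi=\alpha\}$.

Consider the concentration fields
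$$u_f(x,s)=\int_0^s\!\!\int_AP_{s-r}(x',x)f(x',r)\,dx'\,dr,\qquad\|f\|_2\le1,$$
extended by zero for $s\le0$. They solve the heat equation on $U_0\times(-\infty,1]$ and are bounded there by $K$. They vanish on $\partial B$, where their normal derivative is $Tf$.

By Sard's theorem, there are finitely many disjoint closed intervals of regular values of $\phi$ in $(0,1)$, with total length at least $1-\epsilon$. Let $v$ be large, and let $\alpha$ and $\alpha'=\alpha+\ell/v$ lie in one of these intervals. Suppose a class of fields has uniform diameter at most $\theta$ on $U_\alpha\times(-\infty,1]$. Subtract one member and divide by $\theta$, to obtain solutions bounded by 1.

Near $y\in\Sigma_{\alpha'}$, dilate space by $v|\nabla\phi(y)|$ and time by its square. Move $y$ to $\ell e_n$, with the gradient along $e_n$. In these coordinates $v(\phi-\alpha)=x_n+O(1/v)$ on bounded sets. Hence the spatial part of $G_\eta$ lies in $U_\alpha$. Also, the patch of $\Sigma_{\alpha'}$ over $[0,R]^{n-1}$ lies in the spatial part of $Q_\eta$.

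Cut $\Sigma_{\alpha'}$ into nearly flat pieces on which $|\nabla\phi|$ is nearly constant, and put a grid on each. This covers $\Sigma_{\alpha'}\times[0,1]$ with
$$(1+o(1))R^{-n}v^{n+1}\int_{\Sigma_{\alpha'}}|\nabla\phi|^{n+1}\,dS$$
rescaled copies of $Q_\eta$, all ending by time 1. The $o(1)$ is uniform over our compact set of regular levels.

Apply Step 2 to every copy. The class splits into subclasses of diameter at most $\theta e^{-\ell}$ on $\Sigma_{\alpha'}\times[0,1]$. By the maximum principle, the same bound holds on $U_{\alpha'}\times(-\infty,1]$.

Repeat this through all the intervals in increasing order. Between intervals, simply restrict to the smaller domain. The costs form a Riemann sum of mesh $\ell/v$. By the coarea formula, they total at most
$$2(\kappa+\epsilon+o(1))\,v^p\int|\nabla\phi|^p\,dx.$$
The final classes have diameter at most $Ke^{-(1-\epsilon)v}$ on a fixed neighbourhood of $B$. By the boundary gradient estimate, we have described $\{Tf:\|f\|_2\le1\}$ to $L^2$ accuracy $e^{-v'}$, where $v'=(1-\epsilon)v-O(1)$.

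Comparing volumes in the first $N(v')$ complex singular directions shows that any such description takes at least $2\mathcal E(v')$ nats. Let $v\to\infty$ and $\epsilon\to0$, and minimize over $\phi$. ∎

Since $vN(v)\le\mathcal E(2v)$, Lemma 5 also gives
$$N(v)\le K(1+v)^{n+1}\quad(v\ge0),\qquad\sigma_j\le Ke^{-cj^{1/(n+1)}}.\tag{6}$$

### C. Scaling for cells of any shape

The converse must allow for a transmitter that falls silent in order to reduce its own counting noise. The next proof shows that this gains nothing at leading order.

**Lemma 6.** $C(m,t)\le t\,\mathcal E(L)+o(tL^p)$.

*Proof:* Fix an integer $q\ge2$, and put $\tau=1/(q-1)$.

*Step 1: short windows.* For orthonormal families of size $J$, we have $|\det(\langle Tf_i,g_j\rangle)|\le\sigma_1\cdots\sigma_J$. Apply this to $q-1$ consecutive time shifts of the leading singular vectors of $T_\tau$. Causality makes the matrix block triangular, so
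$$(q-1)\,\mathcal E_\tau(v)\le\mathcal E(v).\tag{7}$$

Next we claim that the functions $T_\tau\mu$, for measures $\mu$ of mass at most 1, can be described to $L^2$ accuracy $e^{-v}$ with $\mathcal E_\tau(v)+o(v^p)$ nats.

Let $g_j$ be the real left singular vectors of $T_\tau$, with singular values $\sigma'_j\le\sigma_j$. Since $k$ is smooth, every Sobolev norm of $T_\tau^*g_j$ is bounded uniformly in $j$. Its $L^2$ norm is $\sigma'_j$. For any fixed $0<\eta\le1/2$, Sobolev interpolation gives
$$|\langle T_\tau\mu,g_j\rangle|\le\|T_\tau^*g_j\|_\infty\le K(\sigma'_j)^{1-\eta}.$$
These coordinates determine $T_\tau\mu$, since it is orthogonal to $\ker T_\tau^*$.

By (6), the coordinates after the first $J=O(v^{n+1})$ have total norm at most $e^{-v}/4$. Round the first $J$ in steps of $e^{-v}/(2\sqrt J)$. This takes at most
$$\mathcal E_\tau\Big(\frac v{1-\eta}\Big)+O(J\log J)\le\mathcal E_\tau(v)+2\eta vN(2v)+O(J\log J)$$
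nats. As $\eta$ is arbitrary, the claim follows.

*Step 2: one unit interval.* Suppose $M\ge1$ molecules are released in $[0,1]$, and put $w=\frac12\log(1+M)$. Divide the interval into $q$ equal parts starting at $r_j=(j-1)/q$. Let $S_j$ be one plus the number released in the first $j$ parts, with $S_j=1$ for $j\le0$.

Split the mean arrival density from part $j$ into an *early* piece on $[r_j,r_j+\tau]$ and a *late* piece afterwards. We classify inputs by three kinds of data.

1. *The numbers $S_j$.* These take $O(w)$ nats.

2. *Each late piece, to $L^1$ accuracy $4/(1+M)$.* By the Markov property, the late piece is the image, under an $L^1$ contraction, of the density of surviving molecules at time $r_j+\tau$. Their ages lie in $[\tau-1/q,1]$. Lemma 3 with $v=4w$ puts this density within $1/(1+M)$ of a ball of radius $1+M$ in a space of dimension $O(w^n)$. Covering this ball by balls of radius $1/(1+M)$ takes $O(w^{n+1})$ nats.

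3. *Each early piece, to $L^2$ accuracy $\sqrt{S_{j-2}}$.* The releases have mass at most $S_j$. So Step 1 gives a cost of $\mathcal E_\tau(v_j)+o(w^p)$, where
$$v_j=\log S_j-\tfrac12\log S_{j-2}\le w+\Delta_j,\qquad\Delta_j=\tfrac12\log(S_j/S_{j-2}).$$

We have $0\le\Delta_j\le w$, and telescoping gives $\sum_j\Delta_j\le2w$. By (7),
$$\sum_j\mathcal E_\tau(v_j)\le\frac{q\,\mathcal E(w)+2wN(2w)}{q-1}.$$
By (6), the total cost is thus at most
$$\mathcal E(w)+K_0w^p/q+K,\tag{8}$$
where $K_0$ does not depend on $q$.

In each class, choose a member with mean arrival density $\tilde\nu$, and set $\nu'=\tilde\nu+\rho$. Let $\nu$ come from another member.

In the $j$th early window, the molecules from the first $j-2$ parts have ages in $[1/q,2]$, where $k\ge c$. Also $\rho\ge c$ there. Hence $\nu'\ge cS_{j-2}$ on this window, and the difference $f$ of the two early pieces satisfies $\int f^2/\nu'\le K$.

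The difference $f$ of two late pieces satisfies $|f|\le M\rho$, so $\int f^2/\nu'\le M\|f\|_1\le4$. Finally, $\int\rho^2/\nu'\le\int\rho$. Summing these $2q+1$ terms with Cauchy–Schwarz gives
$$\int(\nu-\nu')^2/\nu'\le K.$$
For $M=0$, use one class with $\nu'=\rho$.

*Step 3: the whole session.* First specify the number of molecules released in each unit interval. This takes $\log\binom{m+t}t=O(tL)$ nats. Then apply Step 2 to each interval, and add the shifted functions $\nu'$.

The inequality $(\sum f_i)^2/\sum\nu'_i\le\sum f_i^2/\nu'_i$ gives $\Gamma=O(t)$ in Lemma 2. By (2) and (8),
$$C(m,t)\le t\,\mathcal E(L)+K_0tL^p/q+O(tL^{p-1}).$$
Since $q$ is arbitrary, the lemma follows. ∎

**Theorem 1.** For any cells satisfying the assumptions of Section II-A, as $m/t\to\infty$,
$$C(m,t)\sim t\sum_j\Big(\log\big(\sigma_j\sqrt{m/t}\,\big)\Big)_+=\Theta\big(t\log^{n+2}(m/t)\big).$$
Moreover,
$$\limsup\frac{C(m,t)}{t\log^{n+2}(m/t)}\le2^{-n-2}\kappa D\operatorname{Cap}(A,B).$$
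For $n=3$, the right side is $D\operatorname{Cap}(A,B)/(480\pi^2)$.

*Proof:* Lemmas 1 and 6, with (6), give $C(m,t)=t\,\mathcal E(L)+o(tL^p)$. Lemmas 4 and 5 then give all the claims for $D=1$. Dividing lengths by $\sqrt D$ multiplies $\operatorname{Cap}$ by $D$. It also multiplies all singular values by one constant, which changes $\mathcal E(L)$ by only $O(L^{p-1})$. ∎

### D. Scaling for cells near contact

Let $A_0$ and $B$ be smooth cells that meet only at the origin. Suppose that near the origin they lie respectively above and below two graphs tangent to $\{x_n=0\}$. We call the contact *nondegenerate* if the difference of the graphs is $\frac12y^{\mathsf T}Sy+o(|y|^2)$ with $S$ positive definite.

Open a small gap by setting $A=A_0+\gamma e_n$, and define
$$\mathcal I(\gamma)=\int_{\mathbb R^{n-1}}\big(\gamma+\tfrac12y^{\mathsf T}Sy\big)^{-n-1}dy.$$
This is a constant multiple of $\gamma^{-(n+3)/2}$.

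**Lemma 7.** As $\gamma\to0$, $\ \liminf_{v\to\infty}\mathcal E(v)/v^p\ge(1-o(1))\,\kappa\,\mathcal I(\gamma)$.

*Proof:* See Appendix C. ∎

**Lemma 8.** As $\gamma\to0$, $\ \operatorname{Cap}(A,B)\le(1+o(1))\,\mathcal I(\gamma)$.

*Proof:* Let $d_A,d_B$ denote distance to the two cells. Take $\phi=d_A/(d_A+d_B)$, cut off outside a fixed large ball. The cutoff contributes $O(1)$ to (4). Inside the ball, $|\nabla\phi|\le1/(d_A+d_B)$ outside the cells, and $\nabla\phi=0$ within them.

Given $\epsilon>0$, choose a small fixed box around the origin in which both graphs are nearly horizontal. For small $\gamma$, at points of this box between the graphs, both $d_A+d_B$ and the vertical gap are within a factor $1\pm\epsilon$ of $\gamma+\frac12y^{\mathsf T}Sy$. The box therefore contributes at most $(1+\epsilon)(1-\epsilon)^{-p}\mathcal I(\gamma)$.

Outside the box, $d_A+d_B$ stays bounded below, so the contribution is $O(1)$. Since $\mathcal I(\gamma)\to\infty$, the lemma follows. ∎

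**Theorem 2.** Suppose the cells are a gap $\gamma$ away from a nondegenerate contact. Take the lower and upper limits of $C(m,t)/(t\log^{n+2}(m/t))$ as $m/t\to\infty$. As $\gamma\to0$, both limits are asymptotic to
$$2^{-n-2}\kappa D\operatorname{Cap}(A,B)\sim2^{-n-2}\kappa D\,\mathcal I(\gamma).$$
In particular, the constant $\kappa$ in Theorem 1 cannot be reduced.

*Proof:* Combine Theorem 1 with Lemmas 7 and 8. ∎

For balls of radii $a,b$ in $\mathbb R^3$, we have $\mathcal I(\gamma)=2\pi ab/(3(a+b)\gamma^3)$. The coefficient of $t\log^5(m/t)$ is therefore asymptotic to
$$\frac{D}{720\pi\gamma^3}\cdot\frac{ab}{a+b}.$$

## V. Scaling in discrete time

We now return to the time slots of [1]. Let $A$ and $B$ be balls of radii $a$ and $b$, with centres a distance $d>a+b$ apart and $B$ centred at the origin. Their *inversive distance* $\delta>0$ is defined by
$$\cosh\delta=\frac{d^2-a^2-b^2}{2ab}.$$
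Our approach is to compare the first-slot kernel $k_1$ with the Poisson kernel $k_\infty=\sum_{j\ge1}k_j$.

Let $Z_l(\theta,\theta')$ be the kernel of the projection onto spherical harmonics of degree $l$. Write $f_l$ for the degree-$l$ component of a function on a sphere. The harmonics of degree at most $l$ span a space of dimension asymptotic to $2l^{n-1}/(n-1)!$. We need three facts.

*The Poisson kernel.* We have $k_\infty(x,y)=c(|x|^2-b^2)|x-y|^{-n}$. There is a Möbius map $\Phi$ taking the exterior of $B$, with infinity, onto the unit ball, and $A$ onto the concentric ball of radius $e^{-\delta}$. It satisfies $|\Phi x-\Phi y|^2=|\Phi'(x)||\Phi'(y)||x-y|^2$ [15]. Expanding the Poisson kernel of the unit ball gives
$$k_\infty(x,y)=\alpha_1(x)\alpha_2(y)\sum_{l\ge0}|\Phi x|^lZ_l\Big(\frac{\Phi x}{|\Phi x|},\Phi y\Big),\tag{9}$$
with $\alpha_1,\alpha_2$ positive and continuous on $A$ and $\partial B$, respectively.

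*Late arrivals.* Put $\|f\|_\Lambda=\sum_le^{\Lambda l}\|f_l\|_2$ for functions on $\partial B$. For every fixed $\Lambda>0$,
$$\sup_{x\in A}\sum_{j\ge2}\|k_j(x,\cdot)\|_\Lambda<\infty.\tag{10}$$
To prove this, let $R_s$ be the distance of a molecule from the origin, and let $\vartheta$ be its absorption time. Its direction is an independent spherical Brownian motion run with clock $\int R_s^{-2}ds$ (the skew product [16]). Hence the degree-$l$ component of $k_j(x,\cdot)$ is a fixed multiple of $q_{l,j}(x)Z_l(x/|x|,\cdot/b)$, where
$$q_{l,j}(x)=\mathbb E_x\Big[e^{-l(l+n-2)\int_0^\vartheta R_s^{-2}ds};\ j-1<\vartheta\le j\Big].$$
Solving the exterior Dirichlet problem gives $\sum_jq_{l,j}(x)=(b/|x|)^{l+n-2}$.

For large $l$, a path from $A$ with $\vartheta>1$ either stays inside radius $l^{1/4}$ until time 1, or reaches that radius before absorption. Using the strong Markov property in the second case,
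$$\sum_{j\ge2}q_{l,j}(x)\le e^{-l^{3/2}}+(b\,l^{-1/4})^l.$$
This decays faster than any exponential, while $\|Z_l(\theta,\cdot)\|_2$ grows polynomially. This proves (10).

*Description cost.* Fix $\alpha>0$. Real functions with $\|f_l\|_2\le K(1+l)^Ke^{-\alpha l}$ can be described to $L^2$ accuracy $e^{-v}$ with
$$\frac{2v^n}{n!\,\alpha^{n-1}}+o(v^n)\tag{11}$$
nats. Indeed, only degrees $l\le v/\alpha+O(\log v)$ need be kept, and each coefficient of degree $l$ takes $(v-\alpha l)_++O(\log v)$ nats.

**Lemma 9.** $C_{\rm d}(m,t)\ge(1-o(1))\,2tL^n/(n!\,\delta^{n-1})$.

*Proof:* See Appendix D. ∎

**Lemma 10.** $C_{\rm d}(m,t)\le(1+o(1))\,2tL^n/(n!\,\delta^{n-1})$.

*Proof:* Fix $\Lambda$. Suppose $m_j$ molecules are released at time $j-1$, and let $F_j$ be the sum of $k_\infty(x,\cdot)$ over their release points. Write the mean arrival density in slot $j$ as $F_j+G_j$.

Each late kernel $k_i(x,\cdot)$, $i\ge2$, of each molecule appears at most twice among the $G_j$: once negatively in its release slot, and once positively in its arrival slot. By (10), the integers $M_j=\lfloor\|G_j\|_\Lambda\rfloor$ satisfy $\sum_jM_j\le Km$.

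Classify inputs first by all the $m_j$ and $M_j$, which takes $O(tL)$ nats. Then describe $F_j$ to $L^2$ accuracy $\sqrt{1+m_j}$, and $G_j$ to accuracy 1.

By (9), the cost of $F_j$ is given by (11) with $\alpha=\delta$ and $v=\frac12\log(1+m_j)+O(1)$. The cost of $G_j$ is given by (11) with $\alpha=\Lambda$ and $v=\log(1+M_j)$. By (2), the total is at most
$$\frac{2tL^n}{n!}\big(\delta^{1-n}+2^n\Lambda^{1-n}+o(1)\big).$$

In each class, let $\nu'$ be 1 plus the mean arrival density of one member. Since $k_1\ge c$ on $A\times\partial B$, we have $\nu'\ge c(1+m_j)$ in slot $j$. Lemma 2 therefore applies with $\Gamma=O(t)$. Now let $\Lambda\to\infty$. ∎

**Theorem 3.** For two disjoint balls in $\mathbb R^n$, $n\ge2$, at inversive distance $\delta$, as $m/t\to\infty$,
$$C_{\rm d}(m,t)\sim\frac{t\log^n(m/t)}{2^{n-1}n!\,\delta^{n-1}}.$$
For $n=3$, this is $t\log^3(m/t)/(24\delta^2)$.

*Proof:* Combine Lemmas 9 and 10, and note that rescaling lengths does not change $\delta$. ∎

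The leading term does not depend on the diffusion coefficient. The theorem also determines how many fixed release sites the transmitter needs. With $J$ sites, $I(X;Y)\le\log\binom{m+Jt}{Jt}=O(JtL)$, while the scheme behind Lemma 9 uses $O(L^{n-1})$ sites. Thus order $\log^{n-1}(m/t)$ sites are necessary and sufficient to attain Theorem 3.

## Appendix

### A. Proof of Lemma 1

The argument is the same in both models. Let $J=N(L)$, and let $g_1,\dots,g_J$ be real orthonormal left singular vectors for $\sigma_1,\dots,\sigma_J$. The functions $u_j=T^*g_j$ are continuous, bounded by $K$, and orthogonal with norms $\sigma_j$.

Expanding the determinant and integrating over release points in the first interval gives
$$\int|\det(u_j(z_l))|^2\,dz_1\cdots dz_J=J!\prod_{j\le J}\sigma_j^2.$$
Hence there are release points $z_1,\dots,z_J$ for which the matrix $U=(u_j(z_l))$ satisfies
$$|\det U|\ge|A|^{-J/2}\prod_{j\le J}\sigma_j.$$

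Choose $W_1,\dots,W_t$ independently and uniformly in $[0,\lambda/J]^J$. In interval $i$, release $\lfloor W_{i,l}\rfloor$ molecules at the time shift of $z_l$. This uses at most $m$ molecules.

Let $V_{i,j}$ be the sum of the shifted $g_j$ over arrivals in interval $i$, minus the mean contribution of earlier intervals given $W_1,\dots,W_{i-1}$. Given all the inputs, $V_i$ has mean $U\lfloor W_i\rfloor$.

By (1), the mean arrival density is at most $K\lambda$. Independence of the molecules then bounds the conditional variance of $V_{i,j}$ by $K\lambda\|g_j\|_2^2=K\lambda$. Rounding contributes a bias of at most $KJ$, and $J^2=O(\lambda)$. Therefore
$$\mathbb E\,(V_i-UW_i)_j^2\le K\lambda.$$
Writing $h$ for differential entropy and using the Gaussian maximum-entropy bound,
$$\begin{aligned}
I(W_i;Y\mid W_1,\dots,W_{i-1})&\ge h(W_i)-h(W_i-U^{-1}V_i)\\
&\ge J\log(\lambda/J)+\log|\det U|-\tfrac J2\log(K\lambda)\\
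&\ge\mathcal E(L)-O(J\log L).
\end{aligned}$$
Sum over $i$, and use $I(X;Y)\ge I(W_1,\dots,W_t;Y)$. ∎

### B. Proof of Lemma 4

*Step 1: periodic solutions give modes.* Fix $0<\tau<1$, and let $v$ be large. Let $\mathcal V$ be a finite-dimensional complex space of bounded solutions of the heat equation on $\overline{\mathcal M}\times\mathbb R$, with period $\tau$ in time. We claim that
$$\|u\|_{L^2(A\times[0,\tau])}\ge e^{-v}\sup|u|\ \text{ for all }u\in\mathcal V\quad\Longrightarrow\quad N(v+K)\ge\dim\mathcal V-O(v^n).\tag{12}$$

For $u\in\mathcal V$, put $g(y,s)=u(y,1-s)$ on $\partial B\times[0,1]$. The representation of $u$ by its boundary and initial values reads
$$u(x,s)=T^*g(x,1-s)+\int_{\mathcal M}P_s(x,x')u(x',0)\,dx'.$$
Take $F$ from Lemma 3, with $\eta=1-\tau$ and accuracy $e^{-2v}$. Require that $\int f(x')u(x',0)\,dx'=0$ for all $f\in F$. This imposes $O(v^n)$ linear conditions.

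On the resulting subspace, the last term is at most $e^{-2v}\sup|u|$ on $A\times[1-\tau,1]$, which is a full period. Hence
$$\|T^*g\|_2\ge\tfrac12e^{-v}\sup|u|\ge e^{-v-K}\|g\|_2.$$
In particular, $u\mapsto g$ is injective there. The min–max principle proves (12).

*Step 2: a family of periodic solutions.* Put the origin at the centre of a closed ball of radius $b$ in the interior of $B$. In polar coordinates, $A$ contains the product of a compact interval $I\subset(b,\infty)$ and an open spherical cap $O$.

Let $J$ be a large integer. Let $\Psi$ range over orthonormal spherical harmonics of degree $l\le J$, and let $\omega$ range over $\{4\pi j:1\le j\le J^2\}$. Let $w$ be the decaying solution of
$$w''+\frac{n-1}rw'=\Big(\mathrm i\omega+\frac{l(l+n-2)}{r^2}\Big)w.$$
The radial function $|w|^2$ is subharmonic and tends to zero. We can therefore normalize $w(b)=1$, and then $|w|\le1$ on $[b,\infty)$.

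The functions $e^{\mathrm i\omega s}w(r)\Psi(\theta)$ span a space $\mathcal V$ of solutions with period $1/2$ and dimension $\Omega(J^{n+1})$. A combination with coefficient vector $\mathbf a$ satisfies $\sup|u|\le J^K|\mathbf a|$.

The vector $V=(w,w'/J)$ satisfies $|V'|\le KJ|V|$, so $|V|\ge e^{-KJ}$ on $I$. With norms in $L^2(I)$, we also have the interpolation inequality
$$\|w'\|\le K\big(J\|w\|+J^{-1}\|w''\|\big).$$
The differential equation gives $\|w''\|\le K\|w'\|+KJ^2\|w\|$. For large $J$, it follows that $\|w'\|\le KJ\|w\|$, and hence $\|w\|\ge e^{-KJ}$.

Finally, we use the spectral inequality [17]: every combination $f$ of spherical harmonics of degree at most $J$ satisfies
$$\|f\|_{L^2(S^{n-1})}\le e^{KJ}\|f\|_{L^2(O)}.$$
Apply it at each $(r,s)$, and use orthogonality in $\Psi$ and $\omega$. This gives $\|u\|_{L^2(A\times[0,1/2])}\ge e^{-KJ}|\mathbf a|$. By (12),
$$N(KJ)\ge cJ^{n+1}-O(J^n).$$
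Since $N$ is nondecreasing and $\mathcal E'=N$, the lemma follows. ∎

### C. Proof of Lemma 7

*Step 1: parallel plates.* Fix the cells and a small $\epsilon>0$. Suppose there are finitely many disjoint open cubes $Q_i\subset\mathbb R^{n-1}$, heights $z_i$, and gaps $H_i>0$ such that
$$\overline Q_i\times\{z_i\}\subset\operatorname{int}B,\qquad\overline Q_i\times\{z_i+H_i\}\subset\operatorname{int}A.$$
Suppose also that $Q_i$ has side at least $H_i/\epsilon^2$. We claim that
$$\liminf_{v\to\infty}\frac{\mathcal E(v)}{v^p}\ge(1-K_n\epsilon)\,\kappa\sum_i\frac{|Q_i|}{H_i^{n+1}},\tag{13}$$
where $K_n$ depends only on $n$.

Shrink $Q_i$ about its centre by the factor $1-4\epsilon$ to obtain $Q'_i$. This leaves a margin of at least $2H_i/\epsilon$. Put $\tau=1-\epsilon$, and on plate $i$ use the frequencies
$$\omega\in(2\pi/\tau)\mathbb Z,\qquad2\epsilon^2(v/H_i)^2\le|\omega|<2(v/H_i)^2.$$
By (5), the condition $\operatorname{Re}\beta\le v/H_i$ describes a ball $|\xi|\le R_{i,\omega}$.

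Let $F_{i,\omega}$ be spanned by the Dirichlet eigenfunctions of $Q'_i$ with eigenvalue at most $(1-\epsilon)R_{i,\omega}^2$, extended by zero. Counting lattice points in the ellipsoids (5) gives, for large $v$,
$$\sum_{i,\omega}\dim F_{i,\omega}\ge(1-K_n\epsilon)\,p\kappa\sum_i|Q_i|(v/H_i)^{n+1}.\tag{14}$$
Each $f\in F_{i,\omega}$ has $\|\nabla f\|_2^2\le(1-\epsilon)R_{i,\omega}^2\|f\|_2^2$. So at least a fraction $\epsilon$ of its Fourier energy lies in $|\xi|\le R_{i,\omega}$.

Let $G_\omega$ be the decaying fundamental solution of $\mathrm i\omega-\Delta$. Let $G_\omega f$ be the potential of the source $f$ placed on the plane $x_n=z_i$. Its horizontal Fourier transform is
$$\hat f(\xi)\,e^{-|x_n-z_i|\beta}/(2\beta).$$
Choose a fixed thin horizontal slab just below height $z_i+H_i$ whose part over $Q_i$ lies in $A$. By Plancherel's theorem, $G_\omega f$ has $L^2$ norm at least $cv^{-1}e^{-v}\|f\|_2$ on the whole slab.

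At any fixed positive distance from the origin, and beyond, the Bessel-function formula for $G_\omega$ gives
$$|G_\omega(x)|\le Kv^ne^{-|x|\sqrt{|\omega|/2}}\le Kv^ne^{-\epsilon v|x|/H_i}.$$
Because of the margin, $G_\omega f$ has $L^2$ norm at most $Kv^ne^{-2v}\|f\|_2$ outside the column $Q_i\times\mathbb R$. It is also bounded by $K\|f\|_2$ on $\overline{\mathcal M}$.

Now consider the $\tau$-periodic solutions
$$u=\sum_\omega e^{\mathrm i\omega s}\sum_iG_\omega f_{i,\omega},\qquad f_{i,\omega}\in F_{i,\omega}.$$
For each $\omega$, choose the index $i$ with the largest $\|f_{i,\omega}\|_2$, and restrict to the part of its slab over $Q_i$. The columns are disjoint. So both the loss from this restriction and the contributions of the other plates are $O(v^ne^{-2v})\|f_{i,\omega}\|_2$.

There are $O(v^2)$ frequencies, and they are orthogonal over a period. Hence
$$\|u\|_{L^2(A\times[0,\tau])}\ge cv^{-1}e^{-v}\Big(\sum_{i,\omega}\|f_{i,\omega}\|_2^2\Big)^{1/2}\ge v^{-K}e^{-v}\sup_{\overline{\mathcal M}\times\mathbb R}|u|.$$
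By (12), $N(v+O(\log v))$ is at least the right side of (14) minus $O(v^n)$. Integrating $N$ proves (13).

*Step 2: filling the gap.* Fix $R$, and take the cubes of a grid of side $\gamma^{3/4}$ that lie in $|y|\le R\sqrt\gamma$. Over each cube, both boundary graphs vary by $O(\gamma^{5/4})=o(\gamma)$. We can therefore choose plates with
$$H_i=(1+o(1))\big(\gamma+\tfrac12y_i^{\mathsf T}Sy_i\big),$$
where $y_i$ is the centre of $Q_i$. Since $H_i=O(\gamma)$, the side condition holds for small $\gamma$.

After the substitution $y=\sqrt\gamma\,y'$, the sum in (13) is a Riemann sum of mesh $\gamma^{1/4}$ for the part of $\mathcal I(\gamma)$ over $|y'|\le R$. This part is a fraction of $\mathcal I(\gamma)$ that does not depend on $\gamma$ and tends to 1 as $R\to\infty$. Let $\gamma\to0$, and then let $R\to\infty$ and $\epsilon\to0$. ∎

### D. Proof of Lemma 9

Let $T_\infty:L^2(A)\to L^2(\partial B)$ have kernel $k_\infty$. The weights and changes of variables in (9) are bounded invertible maps of $L^2$ spaces. So the singular values of $T_\infty$ are within constant factors of $e^{-\delta l}(2l+n)^{-1/2}$, with one value for each harmonic of degree $l$. The number that are at least $e^{-v}$ is therefore asymptotic to
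$$\frac2{(n-1)!}\Big(\frac v\delta\Big)^{n-1}.$$

Fix $\Lambda$, and project the output of $T_\infty-T_{\rm d}$ onto degrees $l\le2v/\Lambda$. By (10), the error has operator norm $O(e^{-2v})$. For large $v$, the rank is at most $K_n(v/\Lambda)^{n-1}$, with $K_n$ depending only on $n$.

Since $\Lambda$ is arbitrary, the min–max principle gives the same asymptotic count for $N_{\rm d}(v)$. Integrating,
$$\mathcal E_{\rm d}(L)\sim\frac{2L^n}{n!\,\delta^{n-1}}.$$
Lemma 1 now applies, with $O(L^{n-1})$ release sites and an error of $O(tL^{n-1}\log L)$. ∎
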